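\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dir}{\mathrm{Dir}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\vol}{Vol}
\numberwithin{equation}{section}

\title{\bf How far Dirichlet Bayes estimators can outperform the MLE under absolute error loss in high dimensional multinomial models with large samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under squared error loss, suitable Dirichlet Bayes estimators of $k$ multinomial probabilities beat the MLE outside a proportion of the simplex that is exponentially small in $k$. We determine how much of this survives under absolute error loss, when $k$ and the number $n/k$ of observations per cell are both large. We give a lower bound on the proportion favoring the MLE that holds for every Dirichlet prior, and show that $\dir(1/3,\dotsc,1/3)$ attains it up to a constant in the exponent. An exponential rate is impossible once $n/k\to\infty$. If $n/k^3\to\infty$, the smallest proportion is $(\ell+o(1))k^2/n+\exp\{-(\kappa+o(1))k^{2/3}\}$, with both constants identified. If the total prior mass is at most $0.161k$, as it eventually is for any fixed Dirichlet process, the MLE wins on a proportion tending to one. We also answer a question of Bhattacharya and Oliver: once $n/k$ exceeds an absolute constant, the Bayes estimator for $\dir(1/k,\dotsc,1/k)$ has larger average risk than the MLE exactly when $k\ge5$.
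\end{abstract}

\section{Introduction}

This article gives sharp lower bounds for the part of a multinomial parameter space on which the MLE is better than a Dirichlet Bayes estimator, when the loss is absolute error and the sample is large. This loss arises in nonparametric estimation. If a state space is cut into $k$ cells, the sum of the absolute errors in the cell probabilities is the $L_1$ distance between the corresponding histogram densities. A Dirichlet process prior \citep{ferguson} induces a Dirichlet prior on the cells whose total mass does not depend on $k$.

Let $n_1,\dotsc,n_k$ be the cell counts of a sample of size $n$, with parameter $\bb\theta$ in the simplex $E_k=\{\bb\theta:\theta_i\ge0,\ \sum\theta_i=1\}$. The risk of an estimator $\bb d$ is $R(\bb d,\bb\theta)=E_{\bb\theta}\sum_i|d_i-\theta_i|$. The MLE is $\hat\theta_i=n_i/n$. Under the prior $\dir(\alpha_1,\dotsc,\alpha_k)$, with total mass $A=\sum\alpha_i$, the Bayes estimator is
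\[
\breve\theta_i=m(n_i+\alpha_i,\;n-n_i+A-\alpha_i),
\]
where $m(\alpha,\beta)$ is the median of $\operatorname{Beta}(\alpha,\beta)$. As in \citet{bo}, the coordinates of an estimate need not sum to one. We study
\[
V(\bb\alpha)=\frac{\vol\{\bb\theta\in E_k:R(\bb{\hat\theta},\bb\theta)\le R(\bb{\breve\theta},\bb\theta)\}}{\vol(E_k)},
\qquad V^*=\inf_{\bb\alpha\in(0,\infty)^k}V(\bb\alpha),
\]
and write $V(c)$ when every $\alpha_i$ equals $c$. The prior in $V^*$ may depend on $k$ and $n$ and need not be exchangeable.

The comparison by volume comes from \citet{bo}. For squared error loss and $n\ge k$, they proved that the corresponding proportion is at most $k2^{1-k}$ for a class of exchangeable priors that includes $\dir(1/k,\dotsc,1/k)$. For absolute error loss they simulated the average risk under this prior. It was slightly above that of the MLE at the larger sample sizes, and in their Section 5.1 they left open whether the excess is real.

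Other work on this loss concerns minimax risk \citep{hjw}, optimality up to a vanishing additive error \citep{vv}, or the limit distribution of the posterior median \citep{rlm}. Those results do not determine $V$. For the priors of interest the two risks are typically of order $(k/n)^{1/2}$, while their difference is of order $(k/n)^{3/2}$ and oscillates rapidly in $\bb\theta$. The parameter $1/3$ was recommended for beta and gamma priors by \citet{kerman1}, because it makes the posterior median close to the MLE. Exact and approximate linearity of posterior medians is studied by \citet{bdlp} and \citet{bdp}. Our treatment of the oscillating terms resembles that of \citet{bcd} for binomial confidence intervals, and our tail estimates use the classical method of truncation and a single large summand \citep[see][]{nagaev}.

Section \ref{sec:mult} expands the risk in one cell. Section \ref{sec:volume} contains the volume calculations, in which $k$ and $n/k$ are both large. We first show that $V(c)\to0$ if $|c-1|<\sqrt{19/27}$ and $V(c)\to1$ if $|c-1|>\sqrt{19/27}$. Moreover $V(\bb\alpha)\to1$ whenever $A\le0.161k$ (Theorem \ref{thm:window}). Thus the priors covered by the squared error theorem all lose to the MLE on most of the simplex.

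The main result is Theorem \ref{thm:main}. For $k$ and $n/k$ above absolute constants, and up to absolute constant factors,
\begin{equation}\label{eq:psi}
\log\frac1{V^*}\asymp\psi(k,n):=\min\Big\{k^{2/3}+r,\;(1+r)\log\frac nk\Big\},\qquad r=\sqrt{k^3/n}.
\end{equation}
This order is attained by $c=1/3$. When $n/k^3\to\infty$ we find the sharp constants, and show that every other fixed $c$ in the favorable interval leaves the MLE a proportion of order $1/k$ (Theorems \ref{thm:fixed} and \ref{thm:sharp}).

Section \ref{sec:avg} computes the average risk, uniformly in $k\ge2$ as $n/k\to\infty$, and answers the question above. Section \ref{sec:final} has some final remarks.

\section{The multinomial distribution under absolute error loss}\label{sec:mult}

Put $\rho=n/k$ and assume $\rho\ge2$. The letters $K$ and $\delta$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on quantities that have been declared fixed. For a cell of probability $p$ we write
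\[
q=1-p,\qquad u=kp,\qquad \lambda=np=\rho u,\qquad \sigma^2=npq=\rho uq,
\]
and $X\sim\operatorname{Bin}(n,p)$ is its count. The scaled excess risk in cell $i$ is
\[
h_i(u)=\sqrt{2\pi\rho}\;E\big(|n\breve\theta_i-\lambda|-|X-\lambda|\big),
\]
so that
\begin{equation}\label{eq:diff}
R(\bb{\breve\theta},\bb\theta)-R(\bb{\hat\theta},\bb\theta)=\frac1{n\sqrt{2\pi\rho}}\sum_{i=1}^kh_i(k\theta_i).
\end{equation}

\subsection{The posterior median}

The leading terms of the next expansion are a familiar approximation \citep{kerman2}. We need one more term and a uniform remainder.

\begin{lemma}\label{lem:median}
For $\alpha,\beta>0$ with $N=\alpha+\beta\ge1$,
\[
\Big(N-\frac23\Big)m(\alpha,\beta)=\alpha-\frac13+\frac8{405(\alpha+1)}+O\Big(\frac1{(\alpha+1)^2}+\frac1{\beta+1}\Big).
\]
\end{lemma}

\begin{proof}
Since $m(\alpha,\beta)=1-m(\beta,\alpha)$, the case $\alpha>\beta$ follows from the case $\alpha\le\beta$. For bounded $\alpha$, Markov's inequality $Nm\le2\alpha$ is enough. So let $\alpha\le\beta$ be large, and put $\mu=\alpha/N$, $v=N\mu(1-\mu)\ge\alpha/2$ and $\eta=v^{-1/2}$.

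Let $\Lambda(w)=\log(1-\mu+\mu e^w)-\mu w$. By the logit transformation, a $\operatorname{Beta}(\alpha,\beta)$ variable equals $\mu+\Lambda'(\eta Z)$, where $Z$ has density proportional to $e^{-N\Lambda(\eta z)}$. The function
\[
N\Lambda''(w)/v=e^w(1-\mu+\mu e^w)^{-2}=1+(1-2\mu)w+\dotsb
\]
is smooth and positive for $|w|\le1$ and $0\le\mu\le1/2$, and its Taylor coefficients are polynomials in $\mu$. By convexity $N\Lambda(w)\ge\delta v\min(w^2,|w|)$, so the range $|z|>\eta^{-1/4}$ contributes less than any power of $\eta$. Taylor's formula on the remaining range gives, with an error $O(\eta^5)$ in $L^1(dz)$,
\[
e^{-N\Lambda(\eta z)}=e^{-z^2/2}\Big(1+\sum_{j=1}^4\eta^jP_j(z,\mu)\Big).
\]
Here $P_j$ is a polynomial with the parity of $j$ in $z$, and $P_1=-(1-2\mu)z^3/6$.

Let $\Theta(t,\eta)$ be the integral of the right side against $\operatorname{sgn}(z-t)$. It is smooth, it satisfies $\Theta(-t,-\eta)=-\Theta(t,\eta)$, and its linear part is $-2t-\frac23(1-2\mu)\eta$. The median $z_0$ of $Z$ tends to zero with $\eta$ and satisfies $\Theta(z_0,\eta)=O(\eta^5)$. The implicit function theorem gives
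\[
z_0=-\tfrac13(1-2\mu)\eta+P(\mu)\eta^3+O(\eta^5)
\]
for a polynomial $P$. Hence, for another polynomial $\tilde P$,
\[
Nm=\alpha+N\Lambda'(\eta z_0)=\alpha-\tfrac13(1-2\mu)+\tilde P(\mu)/v+O(v^{-2}).
\]
Since $m=\mu+O(1/N)$ and $\tilde P(\mu)/v=\tilde P(0)/\alpha+O(1/N)$, this proves the lemma with $\tilde P(0)$ in place of $8/405$. As $\beta\to\infty$, $Nm$ tends to the median of $\operatorname{Gamma}(\alpha)$. For integer $\alpha\to\infty$ that median is $\alpha-\frac13+\frac8{405\alpha}+O(\alpha^{-2})$ \citep{choi}. Thus $\tilde P(0)=8/405$.
\end{proof}

Define
\[
\omega=\frac n{n+A-2/3},\qquad a_i=\omega\Big(\alpha_i-\frac13\Big),\qquad s=\rho(1-\omega)=\omega\,\frac{A-2/3}k.
\]
We always have $\omega\le2$ and $a_i,s\ge-1$. If $A/k$ is bounded, then $\omega=1+O(1/\rho)$. By Lemma \ref{lem:median},
\[
n\breve\theta_i=X+a_i-sX/\rho+O\big((X+1)^{-1}+(n-X+1)^{-1}\big).
\]
This suggests comparing $h_i$ with the excess risk of an affine estimator,
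\[
h_{a,s}(u)=\sqrt{2\pi\rho}\;E\big(|X+a-sX/\rho-\lambda|-|X-\lambda|\big).
\]
This function is convex in $(a,s)$, and $h_{0,0}=0$. Since $E(X+1)^{-1}\le\min(1,1/\lambda)$, and similarly for $n-X$, every Dirichlet prior satisfies
\begin{equation}\label{eq:e}
|h_i(u)-h_{a_i,s}(u)|\le e(u):=K\min\Big\{\sqrt\rho,\ \frac1{\sqrt{uq}},\ \frac1{\sqrt\rho\,uq}\Big\}.
\end{equation}

\subsection{The risk in one cell}

Let $\{t\}$ be the fractional part of $t$, and put
\[
B(t)=\{t\}^2-\{t\},\qquad H(u)=\min\{u^{3/2},\sqrt\rho\,u\}.
\]

\begin{lemma}\label{lem:cell}
Fix $M\ge1$. Let $|a|,|s|\le M$, $\rho\ge2M$, $0<u<k$ and $b=a-su$. Then
\begin{align}
h_{a,s}(u)&=\frac{b^2-\frac13(1-2p)b-2suq+B(\lambda)-B(\lambda-b)}{\sqrt{uq}}+O\Big(\frac{1+u^3}{\sqrt\rho\,uq}\Big),\label{eq:exp}\\
|h_{a,s}(u)|&\le K\min\Big\{\frac{|a|+u+u^2}{\sqrt{uq}},\ \sqrt\rho\,(1+u)\Big\},\label{eq:env}\\
h_{a,s}(u)&\ge-K(1+u)/\sqrt{uq},\label{eq:low}\\
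h_{a,s}(u)&\ge\delta H(u)\qquad\text{if } s\ge1/M \text{ and } K\le u\le k/2.\label{eq:big}
\end{align}
The bound \eqref{eq:low} holds for all real $a$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $X$, and put
\[
D(z)=E|X-\lambda+z|-E|X-\lambda|=\int_0^z\big(1-2F(\lambda-y)\big)\,dy.
\]
With $t=s/\rho\in[-\frac12,\frac12]$,
\begin{equation}\label{eq:hD}
h_{a,s}(u)=\sqrt{2\pi\rho}\,\Big[(1-t)D\Big(\frac b{1-t}\Big)-tE|X-\lambda|\Big].
\end{equation}
We use the Edgeworth expansion of the binomial \citep[Chapter VII]{uspensky}. For integers $j$ and $z=(j+\frac12-\lambda)/\sigma$, it states that
\[
F(j)=\Phi(z)+\frac{1-2p}{6\sigma}(1-z^2)\phi(z)+O(\sigma^{-2})
\]
with an absolute constant. (The restriction $\sigma\ge5$ made there is removed by enlarging the constant.) Expanding at $z=0$ gives, for real $y$,
\begin{equation}\label{eq:edge}
1-2F(\lambda-y)=\frac{2y+2\{\lambda-y\}-1-\frac13(1-2p)}{\sqrt{2\pi}\,\sigma}+O\Big(\frac{1+y^2}{\sigma^2}\Big).
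\end{equation}
Integrating,
\[
D(z)=\frac{z^2-\frac13(1-2p)z+B(\lambda)-B(\lambda-z)}{\sqrt{2\pi}\,\sigma}+O\Big(\frac{1+|z|^3}{\sigma^2}\Big).
\]
The $L^1$ form of the Berry--Esseen theorem gives $E|X-\lambda|=\sqrt{2/\pi}\,\sigma+O(1)$. Substitute both in \eqref{eq:hD}. Replacing $1-t$ by $1$ costs $O((1+u^2)/(\rho\sqrt{uq}))$, and \eqref{eq:exp} follows.

By the usual Berry--Esseen theorem, $1-2F(\lambda-y)=2\Phi(y/\sigma)-1+O(1/\sigma)$. Therefore
\[
|D(z)|\le\min\Big\{K\frac{|z|+z^2}\sigma,\ |z|\Big\},\qquad D(z)\ge\delta\min\Big\{\frac{z^2}\sigma,|z|\Big\}-K\frac{|z|}\sigma.
\]
The first bound and $E|X-\lambda|\le\sigma$ give \eqref{eq:env}. In the setting of \eqref{eq:big} we have $|b|\asymp u$ and $\sigma\asymp\sqrt{\rho u}$. The second bound then gives $h_{a,s}(u)\ge\delta H(u)-K\sqrt u$, and the last term is absorbed because $H(u)\ge u$.

Finally, a binomial median lies within $1$ of the mean \citep{kb}. So $D$ attains its minimum in $[-1,1]$, and $D\ge-K/\sigma$ everywhere. This gives \eqref{eq:low} for every $a$.
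\end{proof}

The periodic terms in \eqref{eq:exp} disappear on averaging.

\begin{lemma}\label{lem:mean}
Let $f(u)$, $0<u<k$, be either $(1-1/k)q^{k-2}$, or $\nu^{-1}e^{-u/\nu}\ind\{u\le k/2\}$ with $\frac12\le\nu\le2$. Under the assumptions of Lemma \ref{lem:cell}, $\int e(u)f(u)\,du=O(\rho^{-1/4})$ and
\[
\int h_{a,s}f\,du=\int\frac{b^2-\frac13(1-2p)b-2suq}{\sqrt{uq}}\,f\,du+O(\rho^{-1/4}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:env}, the remainder in \eqref{eq:exp} is also $O((1+u^2)/\sqrt{uq})$. Taking the geometric mean of its two bounds, it is $O(\rho^{-1/4}(1+u^3)(uq)^{-3/4})$, and so is $e(u)$. The integral of $(1+u^3)(uq)^{-3/4}f$ is bounded uniformly in $k\ge2$ and $\nu$.

It remains to integrate $B(\rho u)-B((\rho+s)u-a)$ against $f/\sqrt{uq}$. This weight has at most two monotone pieces and is at most $K(u^{-1/2}+(k-u)^{-1/2})$. The two end intervals of length $1/\rho$ contribute $O(\rho^{-1/2})$. Elsewhere the weight is $O(\sqrt\rho)$. Since $B+\frac16$ has a bounded primitive, the second mean value theorem again gives $O(\rho^{-1/2})$.
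\end{proof}

\section{The proportion of the parameter space favoring the MLE}\label{sec:volume}

Let $\bb\theta$ be uniform on $E_k$, and put $U_i=k\theta_i$ and $S=\sum_ih_i(U_i)$. By \eqref{eq:diff}, $V(\bb\alpha)=P(S\ge0)$. All our lower bounds are in fact bounds on $P(S>0)$.

Any $j<k$ of the $U_i$ have joint density
\begin{equation}\label{eq:dens}
\prod_{l=1}^j\Big(1-\frac lk\Big)\cdot\Big(1-\frac vk\Big)^{k-1-j}\le1,\qquad v=u_1+\dotsb+u_j\le k.
\end{equation}
Its ratio to the density of $j$ independent standard exponentials is
\begin{equation}\label{eq:ratio}
\gamma_{k-j}(k-v)/\gamma_k(k)\le K\sqrt{k/(k-j)},
\end{equation}
where $\gamma_l$ is the $\operatorname{Gamma}(l)$ density \citep[compare][]{df}. To bound the deviations of a sum over cells, we may therefore split the cells into two nearly equal groups and treat each group as independent exponentials. This costs a constant factor in probability. We call it \emph{halving}.

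\subsection{Which priors win on most of the simplex}

Define
\[
J(a,s)=\frac1{\sqrt\pi}\int_0^\infty\frac{b^2-b/3-2su}{\sqrt u}\,e^{-u}du=a^2-as+\frac34s^2-\frac a3-\frac56s.
\]
Direct calculation gives
\begin{equation}\label{eq:Jmin}
\min_aJ(a,s)=\frac{s^2}2-s-\frac1{36},\qquad \min_sJ(a,s)=\frac23\Big(a-\frac23\Big)^2-\frac{19}{36},
\end{equation}
and
\[
Q(c):=J\Big(c-\frac13,c\Big)=\frac34(c-1)^2-\frac{19}{36}.
\]
The roots of $Q$ are $c_\pm=1\pm\sqrt{19/27}$, that is, $c_-=0.1611\ldots$ and $c_+=1.8388\ldots$

\begin{lemma}\label{lem:lln}
Let $k\to\infty$ and $\rho\to\infty$, with $|s|\le5$ and $a_i\ge-1$.
\begin{enumerate}
\item[(i)] We have $k^{-1}\sum e(U_i)=o_P(1)$. If the $a_i$ are uniformly bounded, then
\[
\frac1k\sum_ih_{a_i,s}(U_i)=\frac{\sqrt\pi}k\sum_iJ(a_i,s)+o_P(1).
\]
Both statements also hold conditionally on $U_j=y$, uniformly in $j$ and $y\le k^{3/4}$, when the $j$-th term is omitted.
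\item[(ii)] Without an upper bound on the $a_i$,
\[
\frac1k\sum_ih_{a_i,s}(U_i)\ge\frac{\sqrt\pi}k\sum_i\min\{J(a_i,s),1\}-o_P(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With probability tending to one, all $U_i\le k/2$. On this range \eqref{eq:e} and \eqref{eq:env} give the integrable envelope $K(u^{-1/2}+u^{3/2})$. Apply halving and the weak law for independent, uniformly integrable variables. Lemma \ref{lem:mean} gives the means. Given $U_j=y$, the other coordinates follow the model with $k-1$ cells, multiplied by $\nu=(k-y)/(k-1)\to1$. The same argument applies with exponentials of mean $\nu$.

(ii) Fix a large $T$. By \eqref{eq:exp} there is a fixed $M$ such that eventually $h_{M,s}\ge T\ge h_{0,s}$ on $[1,2]$. By convexity in $a$, we have $h_{a,s}\ge T$ on $[1,2]$ for all $a\ge M$. With \eqref{eq:low}, this yields
\[
h_{a,s}(u)\ge T\,\ind\{1\le u\le2\}-K(1+u)/\sqrt{uq}\qquad(a\ge M),
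\]
where $K$ is absolute. For large $T$ the limiting mean of the right side exceeds $\sqrt\pi$. Use the right side in place of $h_{a_i,s}$ whenever $a_i\ge M$, and argue as in (i).
\end{proof}

\begin{theorem}\label{thm:window}
Let $k\to\infty$ and $n/k\to\infty$. The prior may depend on $k$ and $n$.
\begin{enumerate}
\item[(i)] If $A\ge4k$, or if fewer than $k/10$ of the $\alpha_i$ exceed $1/40$, then $V(\bb\alpha)\to1$.
\item[(ii)] If $\limsup A/k<c_-$, then $V(\bb\alpha)\to1$.
\item[(iii)] Let $c_{k,n}\to c\in[0,\infty]$. Then $V(c_{k,n})\to0$ if $c_-<c<c_+$, and $V(c_{k,n})\to1$ if $c\notin[c_-,c_+]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:e} and Lemma \ref{lem:lln}, $S=\sum h_{a_i,s}(U_i)+o_P(k)$ for every sequence of priors.

(i) If $A\ge4k$, then eventually $s\ge3$, and convexity gives $h_{a_i,s}\ge(s/3)h_{3a_i/s,\,3}$. Since $\min_aJ(a,3)>1$, Lemma \ref{lem:lln}(ii) shows that $P(S>0)\to1$.

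If $A<4k$, then $\omega\to1$, so $\alpha_i\le1/40$ eventually implies $a_i\le-0.3$. By \eqref{eq:Jmin}, such cells have $J(a_i,s)>0.09$, and all cells have $J(a_i,s)\ge-19/36$. As $0.9(0.09)-0.1(19/36)>0$, Lemma \ref{lem:lln}(ii) applies again.

(ii) Pass to a subsequence on which $A/k\to c<c_-$. Then $s\to c$, and the mean $\bar a$ of the $a_i$ tends to $c-\frac13$. The tangent to $J(\cdot,s)$ at $\bar a$ lies below $J(\cdot,s)$, and its slope tends to $c-1<0$. On $[-\omega/3,\infty)$, which contains every $a_i$, it is therefore eventually at most $J(-\omega/3,s)<1$. Averaging the tangent gives
\[
\frac1k\sum_i\min\{J(a_i,s),1\}\ge J(\bar a,s)\to Q(c)>0.
\]

(iii) For $c>4$ use (i). For $c\le4$, Lemma \ref{lem:lln}(i) gives $S/k\to\sqrt\pi\,Q(c)$ in probability.
\end{proof}

\subsection{The prior $\dir(1/3,\dotsc,1/3)$}

For this prior $a_i=0$, which removes the term of order $u^{-1/2}$ from \eqref{eq:env}. Write $h$ for the common value of the $h_i$. To describe cells with bounded expected counts, let $m_x$ be the median of $\operatorname{Gamma}(x+\frac13)$, and define
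\begin{equation}\label{eq:ell}
\Delta(\lambda)=\sum_{x\ge0}e^{-\lambda}\frac{\lambda^x}{x!}\big(|m_x-\lambda|-|x-\lambda|\big),\qquad \ell=\big|\{\lambda>0:\Delta(\lambda)>0\}\big|,
\end{equation}
where the outer bars denote Lebesgue measure. Suppose that $\rho\to\infty$, $A\le4k$ and $\alpha_i\to1/3$. Then $n\breve\theta_i\to m_x$ at each fixed count $x$, and $n\breve\theta_i\le K(1+x)$. So, for fixed $\lambda$,
\begin{equation}\label{eq:poisson}
h_i(\lambda/\rho)/\sqrt{2\pi\rho}\to\Delta(\lambda).
\end{equation}

\begin{lemma}\label{lem:third}
There is an absolute constant $L$ such that $h(u)\le K$ for $L/\rho\le u\le1$ and $\rho\ge4$, and $\Delta(\lambda)<0$ for $\lambda\ge L$. Moreover $\Delta\ne0$ almost everywhere, and $0<\ell<\infty$.
\end{lemma}

\begin{proof}
For $\rho^{-1/2}\le u\le1$, the bound follows from \eqref{eq:e} and \eqref{eq:env} with $a=0$. Let $1\le\lambda\le\sqrt\rho$, so that $p\le1/4$, and put $\beta=8/405$. By Lemma \ref{lem:median},
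\[
n\breve\theta_i=X+\frac\beta{X+1}+O\Big(\frac1{(X+1)^2}+\frac{X+1}\rho\Big).
\]
The remainder has expected absolute value $O(\lambda^{-2}+\lambda/\rho)$.

Let $\chi(j)=-1$ for $j\le\lambda+p+\frac23$, and $\chi(j)=1$ otherwise. If $\chi(x+1)=-1$, then $x+\beta/(x+1)\le\lambda$. Hence, with $X'\sim\operatorname{Bin}(n+1,p)$,
\[
E\Big(\Big|X+\frac\beta{X+1}-\lambda\Big|-|X-\lambda|\Big)\le\beta E\frac{\chi(X+1)}{X+1}=\frac\beta{\lambda+p}\big(E\chi(X')+q^{n+1}\big).
\]
Formula \eqref{eq:edge}, applied to $X'$ with $y=-\frac23$, evaluates $E\chi(X')$. Its numerator is at most $-\frac13$. For a large enough $L$ we obtain
\[
h(u)\le\sqrt\rho\,\big(-\delta\lambda^{-3/2}+K\lambda/\rho\big),\qquad L\le\lambda\le\sqrt\rho.
\]
This gives $h\le K$ on the remaining range and, by \eqref{eq:poisson}, $\Delta<0$ on $[L,\infty)$. Since $\Delta$ is continuous and $\Delta(0)=m_0>0$, we have $0<\ell<\infty$.

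On an interval containing no integer and no $m_x$, the function $e^\lambda\Delta(\lambda)$ agrees with an entire power series. For large $x$ the coefficient of $\lambda^x$ is $(m_x-x)/x!$, which is nonzero by Lemma \ref{lem:median} in the gamma limit. So the zeros of $\Delta$ form a countable set.
\end{proof}

Put $\mu=-\sqrt\pi\,Q(1/3)=7\sqrt\pi/36$. The next lemma shows that, apart from an exponentially small set, the MLE can win only through very small or large cells.

\begin{lemma}\label{lem:tail}
Fix $0<\eps<1/20$, and then fix a sufficiently large $M>1$. Put
\[
S_1=\sum_ih(U_i)_+\ind\{U_i\le L/\rho\},\qquad S_2=\sum_ih(U_i)\ind\{U_i>M\}.
\]
\begin{enumerate}
\item[(i)] If $k$ and $\rho$ are large enough, $V(1/3)\le Ke^{-\delta k}+P\big(S_1+S_2\ge(\mu-2\eps)k\big)$.
\item[(ii)] For $y>0$ and $\tau>\eps$, the probability that $\max_iU_i>y$ or $\sum_iH(U_i)\ind\{U_i>M\}\ge\tau k$ is at most
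\[
Kk^{3/2}\Big[e^{-y}+\exp\Big(-\frac{(1-\eps)(\tau-\eps)k}{\sqrt{\min(y,\rho)}}\Big)\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g$ equal the constant $K$ of Lemma \ref{lem:third} on $[0,1/M)$, equal $h$ on $[1/M,M]$, and vanish beyond $M$. Then $S\le\sum g(U_i)+S_1+S_2$. The function $g$ is bounded by a constant depending on $M$. By Lemma \ref{lem:mean} and the envelope in the proof of Lemma \ref{lem:lln}, its mean under the standard exponential law is at most $-\mu+\eps$ when $M$, and then $k$ and $\rho$, are large. Halving and Hoeffding's inequality give $P(\sum g(U_i)\ge(-\mu+2\eps)k)\le Ke^{-\delta k}$.

(ii) First, $P(\max U_i>y)\le ke^{1-y}$. Put $\zeta=(1-\eps)/\sqrt{\min(y,\rho)}$, so that $\zeta H(u)\le(1-\eps)u$ for $u\le y$. For a standard exponential $\xi$, the inequality $e^x\le1+xe^x$ gives
\[
E\exp\big(\zeta H(\xi)\ind\{M<\xi\le y\}\big)\le1+\zeta\int_M^\infty u^{3/2}e^{-\eps u}du\le e^{\zeta\eps}
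\]
for large $M$. Some $U_i$ is at most $1$ and does not contribute to the sum. Take a union bound over its index, apply \eqref{eq:ratio} to the other $k-1$ coordinates, and use the exponential Markov inequality.
\end{proof}

\subsection{A sharp bound for all Dirichlet priors}

Recall $\psi$ and $r=k/\sqrt\rho$ from \eqref{eq:psi}.

\begin{theorem}\label{thm:main}
There are positive absolute constants $k_0,\rho_0,K,\delta$ such that, for all $k\ge k_0$ and $n\ge\rho_0k$,
\[
e^{-K\psi(k,n)}\le V^*\le V(1/3)\le e^{-\delta\psi(k,n)}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Theorem \ref{thm:window}(i) holds along every sequence of priors. So, for large $k_0$ and $\rho_0$, we have $V(\bb\alpha)\ge1/2$ unless
\begin{equation}\label{eq:regular}
A<4k\quad\text{and at least $k/10$ of the $\alpha_i$ exceed $1/40$}.
\end{equation}
Assume \eqref{eq:regular}. Then $1/500\le s\le5$.

Suppose that the values of at most $k/2$ coordinates are given, with sum at most $k/2$. Each remaining coordinate then has density at most $2q^{k/2-2}$. By \eqref{eq:e} and \eqref{eq:low}, the negative part of its $h_i$ has bounded conditional mean. Markov's inequality gives an absolute $K_0$ such that
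\begin{equation}\label{eq:rest}
P\Big(\sum_{\text{remaining }i}h_i(U_i)\le-Tk\ \Big|\ \text{given coordinates}\Big)\le\frac{K_0}T\qquad(T>0).
\end{equation}
It is therefore enough to make the given coordinates contribute $2K_0k$. There are two ways to do this.

The first uses several small cells. The beta median increases in its first argument and decreases in its second. If $\alpha_i>1/40$, it follows that $n\breve\theta_i\ge n\,m(1/40,2n)\ge4\delta_0$ at every count, for an absolute $\delta_0\in(0,1)$. Since $E|X-\lambda|\le2\lambda$, we get $h_i(u)\ge\delta_0\sqrt\rho$ for $u\le\delta_0/\rho$. Choose $j=\lceil2K_0r/\delta_0\rceil$ such cells; for large $k_0,\rho_0$ we have $j\le k/10$. By \eqref{eq:dens}, they all lie in $[0,\delta_0/\rho]$ with probability at least $(\delta/\rho)^j$. Thus
\[
V(\bb\alpha)\ge\tfrac12(\delta/\rho)^j\ge\exp\{-K(1+r)\log\rho\}.
\]

The second uses one large cell. Choose $i$ with $\alpha_i\le4$, and let $y=K_1(k^{2/3}+r)$ with $K_1\ge1$. Then $H(y)\ge K_1k$. Choose $K_1$ large, and then $k_0,\rho_0$ so large that $y+1\le k/2$. By \eqref{eq:e} and \eqref{eq:big}, $h_i\ge2K_0k$ on $[y,y+1]$. This interval has probability at least $\frac12e^{-2(y+1)}$, so
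\[
V(\bb\alpha)\ge\exp\{-K(k^{2/3}+r)\}.
\]
The larger of the two bounds is the required one.

\emph{Upper bound.} By \eqref{eq:e} and \eqref{eq:env}, there is an absolute $K_2$ with $h\le K_2\sqrt\rho$ on $[0,1]$ and $h\le K_2H$ on $[1,k/2]$. Put $\tau=\mu/(4K_2)$, and apply Lemma \ref{lem:tail} with a fixed $\eps<\min(\tau/2,1/20)$. Since $\mu-2\eps\ge\mu/2$, it suffices to bound the probabilities of $S_1\ge\mu k/4$ and of $S_2\ge\mu k/4$.

The first event requires at least $j=\lceil\tau r\rceil$ coordinates in $[0,L/\rho]$. By \eqref{eq:dens}, its probability is at most
\[
\binom kj\Big(\frac L\rho\Big)^j\le\Big(\frac{3L}{\tau\sqrt\rho}\Big)^j\le\exp\{-\delta(1+r)\log\rho\}.
\]
For the second event use Lemma \ref{lem:tail}(ii) with $y=k^{2/3}+r\le k/2$. We have
\[
k/\sqrt{\min(y,\rho)}=\max(k/\sqrt y,\,r)\ge y/3,
\]
so its probability is at most $Kk^{3/2}e^{-\delta y}$. Adding the bounds and decreasing $\delta$ completes the proof.
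\end{proof}

\begin{example}
Let $k\to\infty$. If $n/k\to\infty$, then $\psi=o(k)$, so no choice of Dirichlet priors gives a bound exponentially small in $k$. At $n=k^{3/2}$, $k^2$ and $k^3$, the order of $\log(1/V^*)$ is $k^{3/4}$, $\sqrt k\log k$ and $\log k$, respectively. Beyond $k^3$ the order is $\min\{\log n,k^{2/3}\}$. Thus the smallest proportion first grows with the sample size, becomes only polynomially small in $k$, and then shrinks again.
\end{example}

\subsection{Sample sizes beyond $k^3$}

Here $k\to\infty$ and $n/k^3=\rho/k^2\to\infty$. Define the periodic function
\[
G_a(w)=a^2-\frac a3+B(w)-B(w-a).
\]
We have $G_a(0)=|a|-a/3$ for $|a|\le1$, and $G_a(0)\ge a^2-|a|/3$ in general. Hence $G_a$ is positive on an interval unless $a=0$, while $G_0=0$.

For bounded $a,s$ and $u\le1$, \eqref{eq:exp} and \eqref{eq:e} give
\begin{equation}\label{eq:small}
\sqrt u\,h_{a,s}(u)=G_a(\lambda)+O(u+\lambda^{-1/2}),\qquad \sqrt u\,e(u)=O(\lambda^{-1/2}).
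\end{equation}
Consequently, if $s$ is bounded, $a_i\to a\in\mathbb R$ and $T>0$ is fixed, then
\begin{equation}\label{eq:level}
k^2\,\big|\{u\le1:h_i(u)\ge Tk\}\big|\to\frac1{T^2}\int_0^1G_a(w)_+^2\,dw.
\end{equation}
To see this, note that the set lies in $[0,K/k^2]$ by \eqref{eq:e} and \eqref{eq:env}. Put $u=z/k^2$. For $z$ bounded away from zero, the defining inequality reads $G_a(\lambda)+o(1)\ge T\sqrt z$, where $\lambda=z\rho/k^2$. As $\rho/k^2\to\infty$, the pair $(z,\{\lambda\})$ becomes equidistributed. The limit is thus the area of $\{(z,w):z\ge0,\ 0\le w\le1,\ T\sqrt z\le G_a(w)\}$.

\begin{theorem}\label{thm:fixed}
Fix $c\in(c_-,c_+)$. If $k\to\infty$ and $n/k^3\to\infty$, then
\[
kV(c)\to\frac1{\pi Q(c)^2}\int_0^1G_{c-1/3}(w)_+^2\,dw.
\]
The limit is zero if and only if $c=1/3$.
\end{theorem}

\begin{proof}
Put $\mu_c=-\sqrt\pi\,Q(c)>0$, let $I$ be the integral in the statement, and fix $0<\eps<\mu_c$. Consider the event that $U_i\le1$, $h_i(U_i)\ge(\mu_c+\eps)k$ and $S>0$. By \eqref{eq:level} and the conditional form of Lemma \ref{lem:lln}(i), its probability is $(I+o(1))/((\mu_c+\eps)k)^2$. By \eqref{eq:dens}, two such events intersect with probability $O(k^{-4})$. Bonferroni's inequality gives $\liminf kV(c)\ge I/(\mu_c+\eps)^2$.

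For the upper bound fix $\eta>0$. Outside an event of probability $o(1/k)$, all $U_i\le\sqrt k$. On this range $h_i(u)>\eta k$ eventually forces $u\le1$. Let $\tilde h$ be $h_1\ind\{u\le\sqrt k\}$ clipped to $[-\eta k,\eta k]$. If all $U_i\le\sqrt k$ and $S\ge0$, one of three events occurs.
\begin{enumerate}
\item[(a)] Some $h_i(U_i)\ge(\mu_c-\eps)k$. By \eqref{eq:level}, this contributes at most $(I+o(1))/((\mu_c-\eps)^2k)$.
\item[(b)] Some $h_i(U_i)>\eta k$, and the other terms sum to at least $-(\mu_c-\eps)k$. By \eqref{eq:level} and Lemma \ref{lem:lln}(i), this contributes $o(1/k)$.
\item[(c)] $\sum\tilde h(U_i)\ge0$.
\end{enumerate}
Under the standard exponential law, $E\tilde h\to-\mu_c$ and $P(|\tilde h|>t)\le K/t^2$, with $K$ independent of $\eta$. Hence $E\tilde h^2=O(\log k)$ and $E\tilde h^4\le K\eta^2k^2$. Halving and the fourth moment inequality bound the probability of (c) by $K\eta^2/k+o(1/k)$. Now let $\eta$ and $\eps$ tend to zero.
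\end{proof}

\begin{example}
For the uniform prior, $Q(1)=-19/36$. The function $G_{2/3}$ is piecewise linear, with values $\frac49,0,\frac49$ at $0,\frac23,1$. Therefore $V(1)\sim256/(1083\pi k)\approx0.075/k$ in this range of sample sizes.
\end{example}

\begin{theorem}\label{thm:sharp}
Let $\ell$ be as in \eqref{eq:ell}, and let $\kappa=(7\sqrt\pi/4)^{2/3}$. Suppose $k\to\infty$ and $n/k^3\to\infty$. For every $\eps>0$, eventually
\[
(\ell-\eps)\frac{k^2}n+e^{-(\kappa+\eps)k^{2/3}}\le V^*\le V(1/3)\le(\ell+\eps)\frac{k^2}n+e^{-(\kappa-\eps)k^{2/3}}.
\]
Furthermore, $V(\bb\alpha)=o(k^{-2})$ is possible only if $\max_i|\alpha_i-1/3|\to0$.
\end{theorem}

\begin{proof}
Note that $\kappa^{3/2}=9\mu$ and $k^2/n=k/\rho$. It is enough to prove the bounds for small $\eps$, with $O(\eps)$ in place of $\eps$. If $\max_i|\alpha_i-1/3|\to0$, then \eqref{eq:e} and \eqref{eq:exp} give
\begin{equation}\label{eq:jump}
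h_i(u)=u^{3/2}\big(\tfrac19+O(1/u)+o(1)\big)\qquad\text{uniformly for }1\le u\le k^{3/4}.
\end{equation}

\emph{Upper bound.} Apply Lemma \ref{lem:tail} with $M\ge1/\eps$. By \eqref{eq:dens}, \eqref{eq:poisson} and Lemma \ref{lem:third},
\[
P(S_1>0)\le k\,\big|\{u\le L/\rho:h(u)>0\}\big|=(\ell+o(1))\,k/\rho.
\]
Put $y=\kappa k^{2/3}$, which is eventually less than $\rho$. If $\max U_i\le y$ and $S_2\ge(\mu-2\eps)k$, then \eqref{eq:jump} gives $\sum H(U_i)\ind\{U_i>M\}\ge\tau k$ with $\tau=9\mu-O(\eps)$. Since $9\mu k/\sqrt y=y$, Lemma \ref{lem:tail}(ii) yields
\[
P\big(S_2\ge(\mu-2\eps)k\big)\le\exp\{-(\kappa-O(\eps))k^{2/3}\}.
\]

\emph{Lower bound.} Consider any sequence of priors. As before, we may assume \eqref{eq:regular}. Fix $T=K_0/\eps$, and put $I_i=\{u\le1/k:h_i(u)\ge Tk\}$. Take any subsequence of priors and cells along which $\alpha_i$ converges in $[0,\infty]$. There are three cases.
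\begin{itemize}
\item If the limit is finite and differs from $1/3$, then $\liminf k^2|I_i|>0$ by \eqref{eq:level}.
\item If the limit is infinite, the same conclusion holds. Indeed $G_2=10/3$ and $G_0=0$. By \eqref{eq:small} and convexity in $a$, eventually $h_{a_i,s}(u)\ge h_{2,s}(u)$ and $h_i(u)\ge3/\sqrt u$ when $k^2u$ lies in a fixed compact subset of $(0,\infty)$.
\item If the limit is $1/3$, then $\liminf\rho|I_i|\ge\ell$. This follows from \eqref{eq:poisson} and Fatou's lemma, because $\sqrt\rho/k\to\infty$.
\end{itemize}
In the first two cases $\rho|I_i|\to\infty$. Hence $\min_i\rho|I_i|\ge\ell-o(1)$.

Choose in each $I_i$ a subset of length $(\ell-\eps)/\rho$. By \eqref{eq:rest}, the event that $U_i$ lies in this subset and $S>0$ has probability at least $(1-\eps-o(1))(\ell-\eps)/\rho$. Two such events intersect with probability at most $\ell^2/\rho^2$. Since $k/\rho\to0$, Bonferroni's inequality gives
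\begin{equation}\label{eq:first}
V(\bb\alpha)\ge(\ell-O(\eps))\,k/\rho.
\end{equation}

Along a subsequence on which $\max_i|\alpha_i-1/3|$ stays away from zero, the first two cases and \eqref{eq:rest} give $\liminf k^2V(\bb\alpha)>0$. This proves the last assertion of the theorem.

Along a subsequence on which that maximum tends to zero, put $y=(\kappa+\eps)k^{2/3}$. The event $y\le U_1\le y+1$ has probability $e^{-(1+o(1))y}$. On it, \eqref{eq:jump} gives $h_1(U_1)/k\to(\kappa+\eps)^{3/2}/9>\mu$. By Lemma \ref{lem:lln}(i), the other terms conditionally sum to $-\mu k+o_P(k)$. Along either kind of subsequence, therefore, eventually
\begin{equation}\label{eq:second}
V(\bb\alpha)\ge\exp\{-(\kappa+2\eps)k^{2/3}\}.
\end{equation}
Averaging \eqref{eq:first} and \eqref{eq:second} with weights $1-1/k$ and $1/k$ gives the lower bound.
\end{proof}

\section{Average risk under absolute error loss}\label{sec:avg}

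Let $\bar R$ denote the risk averaged uniformly over $E_k$. The number of cells need not be large in this section.

\begin{theorem}\label{thm:avg}
Fix $M$. For the prior $\dir(c,\dotsc,c)$, as $n/k\to\infty$, uniformly in $k\ge2$ and $0<c\le M$,
\[
\bar R_{\bb{\breve\theta}}-\bar R_{\bb{\hat\theta}}=\frac{w_k}{\sqrt2}\Big(\frac kn\Big)^{3/2}\Big[Q_k(c)+O\big((k/n)^{1/4}\big)\Big],
\]
where
\[
w_k=\frac{(k-1)\Gamma(k-\frac32)}{\sqrt k\,\Gamma(k-1)},\qquad Q_k(c)=\frac{3k-4}{4(k-1)}\,c(c-2)+\frac{2k^2-3}{9k(k-1)}.
\]
In particular, there is an absolute constant $\rho_1$ with the following property. For $n\ge\rho_1k$, the Bayes estimator for $\dir(1/k,\dotsc,1/k)$ has strictly larger average risk than the MLE if $k\ge5$, and strictly smaller average risk if $k=2,3,4$.
\end{theorem}

\begin{proof}
By \eqref{eq:diff}, the difference equals $(2\pi)^{-1/2}\rho^{-3/2}Eh_1(U_1)$. Apply \eqref{eq:e} and Lemma \ref{lem:mean} with the density $f=(1-1/k)q^{k-2}$ of $U_1$. The measure $f\,du/\sqrt{uq}$ has total mass $\sqrt\pi\,w_k$, which is bounded above and away from zero. After normalization it makes $p$ a $\operatorname{Beta}(\frac12,k-\frac32)$ variable, with
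\[
Ep=\frac1{2(k-1)},\qquad Ep^2=\frac3{4k(k-1)}.
\]
Replacing $\omega$ by $1$ costs $O(1/\rho)$, and gives $b=c(1-kp)-\frac13(1-2p)$ and $su=(kc-\frac23)p$. Then
\[
b^2-\tfrac13(1-2p)b-2suq=c^2(1-kp)^2-c\big(1+(k-2)p\big)+\tfrac29+\tfrac49pq,
\]
whose expectation is $Q_k(c)$. This proves the expansion.

For $c=1/k$ we have
\[
Q_k(1/k)=\frac{8k^3-54k^2+87k-36}{36k^2(k-1)}.
\]
The numerator equals $-14,-45,-40,49,270$ at $k=2,3,4,5,6$, and it is positive for $k\ge7$. Since $Q_k(1/k)\to2/9$, these values are bounded away from zero. One constant $\rho_1$ therefore serves for all $k$.
\end{proof}

Thus the excess reported by \citet{bo}, whose simulations all have $k\ge10$, is real for large $n/k$. For $k=10$ and $n=1000$, the leading term above is about $7\times10^{-5}$, and their simulated difference is $5\times10^{-5}$.

\section{Final remarks}\label{sec:final}

Under squared error loss, letting $c$ tend to zero brings the Bayes estimator to the MLE and enlarges the region where it wins. A posterior median instead keeps a downward shift of about one third of an observation in cells that are well populated but have small probability. This shift produces the positive value $Q(0)=2/9$, and it is the reason that a fixed Dirichlet process loses on most of the simplex as $k$ and $n/k$ grow. The choice $c=1/3$ cancels the shift and still shrinks large counts.

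The posterior mean has no such exceptional value when it is judged by absolute error. It is exactly affine, with $a,s\to c$, and $J(c,c)=\frac34c^2-\frac76c$. By Lemma \ref{lem:lln}, it wins on most of the simplex for fixed $c<14/9$, as $k$ and $n/k$ grow. The proof of Theorem \ref{thm:fixed} applies with $G_c$ and $J(c,c)$ in place of $G_{c-1/3}$ and $Q(c)$. When $n/k^3\to\infty$, the MLE therefore keeps a proportion of order $1/k$ for every such $c>0$.

Our lower bounds concern Dirichlet priors only. We have not computed $k_0$, $\rho_0$ or $\rho_1$, and the results do not cover small values of $n/k$, where the simulations of \citet{bo} favor the Bayes estimator.

\end{document}
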